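# Sharp optimality guarantees for dictionary learning from convexity of the induced regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning fits a product $DH$ of $k$ atoms under a convex loss, with a regularizer on each factor. Le and White showed that a stationary point is a global minimum under three conditions: the regularizer $R_k$ induced on the product is convex, both factors have full rank, and the point has an "induced regularization property". We show that, for non-homogeneous regularizers, the first condition alone gives a sharp guarantee. For $d\times T$ data and any differentiable convex loss, every local minimum achieves at least a fraction $1-(\min(d,T)-1)/k$ of the best possible decrease of the objective from the origin. This constant is optimal for all $d$, $T$ and $k\ge\min(d,T)$. Exact optimality is equivalent to $k-1$ scalar equations, and the regularizers need not be differentiable. The proof rests on a characterization: $R_k$ is convex exactly when $k\ge\min(d,T)$ and the regularizers generate a one-parameter family of weighted trace norms. In particular, $R_k$ is never convex for the smoothed $\ell_1$ or elastic net regularizers. For these, alternating minimization can fail from an open set of initializations, however large $k$ is.

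## 1. Introduction

Dictionary learning models (DLMs) describe a data matrix by the product of a dictionary $D$ and a representation $H$. Different regularizers on the two factors give subspace learning, matrix completion, sparse coding and elastic-net dictionary learning. The objective is convex in each factor but not in the pair, and it is usually minimized by alternating between them.

The main tool for analyzing these objectives is the induced regularizer $R_k(Z)$, the least regularization cost of writing $Z=DH$ with $k$ atoms. When the regularizers are norms, $R_k$ is convex for large $k$, and a local minimum with an unused atom is global (Bach et al., 2008; Haeffele and Vidal, 2015, 2020).

Le and White (2016) moved beyond norms to general convex regularizers, including smooth approximations of $\ell_1$. Their main theorem certifies a full-rank stationary point as globally optimal when $R_k$ is convex and the point has the induced regularization property. That property asks the point to be a cheapest factorization of its own product, which is itself a global optimality statement. They left open the non-smooth case and the values of $k$ for which $R_k$ is convex. They also conjectured that randomly initialized alternating minimization always finds a global minimum.

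In this work, we determine what follows from convexity of $R_k$ alone. We treat even, positive definite regularizers, at least one of which is not linear on any segment from the origin. Let $n=\min(d,T)$, and let $F$ be the objective, with infimum $F^*$. The contributions are the following.

1. We remove the rank condition and the induced regularization property. Every local minimum satisfies
$$F(D,H)-F^*\le \frac{n-1}{k}\,\big(F(0,0)-F^*\big),$$
and it is global if and only if $k$ explicit numbers, one for each atom, are equal (Theorem 6). For stationary points with one full-rank factor, this test certifies optimality without any differentiability.
2. We show that the constant $(n-1)/k$ cannot be improved for any $d$, $T$ and $k\ge n$ (Proposition 7).
3. We characterize the regularizers and the inner dimensions for which $R_k$ is convex, and give $R_k$ explicitly (Theorem 5).
4. We give two classes in which all local minima are global (Corollary 9). We also show that the conjecture fails for smoothed sparse regularizers at every $k\ge n$ (Corollary 11).

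Section 2 defines the models and Section 3 proves the main results. Section 4 treats saddlepoints and Section 5 treats alternating minimization. Related work and limitations are discussed in Sections 6 and 7. Supporting proofs are in the appendices.

## 2. Dictionary Learning Models

Let $D\in\mathbb R^{d\times k}$ have columns $u_i$ and let $H\in\mathbb R^{k\times T}$ have rows $v_i^\top$. We call $(u_i,v_i)$ an *atom*. The objective is
$$F(D,H)=L(DH)+\sum_{i=1}^k\theta(u_i,v_i),\qquad \theta(u,v)=\phi(u)+\psi(v),\qquad \phi=f_c^2,\quad \psi=f_r^2 .$$
The induced regularizer is
$$R_k(Z)=\inf\Big\{\sum_{i=1}^k\theta(u_i,v_i):\ DH=Z\Big\}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_{\rm op}$ for the spectral norm.

**Assumption 1.** We have $n=\min(d,T)\ge2$. The loss $L$ is finite and convex. The functions $f_c,f_r$ are finite, convex, even, zero at the origin and positive elsewhere. At least one of them is *strict*, meaning that $f(tx)<tf(x)$ for all $x\ne0$ and $0<t<1$.

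Such a function fails to be strict only if it is linear on a segment $[0,x]$. It is therefore strict if it is differentiable, as in the main theorem of Le and White, or strictly convex. Their smoothed elastic net is an example:
$$f_r^2(v)=\nu|v|^2+(1-\nu)\Big(\sum_{t=1}^T\big(\sqrt{\epsilon^2+v(t)^2}-\epsilon\big)\Big)^2,\qquad 0\le\nu<1,\ \epsilon>0.\tag{1}$$
The other regularizer may be a norm.

Assumption 1 is in force everywhere except in Proposition 2. It makes $\theta$ coercive, so $R_k$ is lower semicontinuous and is attained where finite. If $k<n$, the domain of $R_k$ is not convex, so convexity of $R_k$ implies $k\ge n$.

**Definition 1.** The pair $(D,H)$ is *stationary with multiplier* $G$ if
$$-G\in\partial L(DH),\qquad Gv_i\in\partial\phi(u_i),\qquad G^\top u_i\in\partial\psi(v_i)\quad\text{for all } i.$$
The *surplus* of atom $i$ is $m_i=u_i^\top Gv_i-\theta(u_i,v_i)$.

The surplus is the linearized reduction in loss due to an atom, minus its cost. If $L$ is differentiable, every local minimum and every fixed point of exact alternating minimization is stationary, with $G=-\nabla L(DH)$.

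## 3. Local minima are nearly global when the induced regularizer is convex

### 3.1 Previous work and the induced regularization property

A stationary point has the *induced regularization property* if its regularization cost equals $R_k(DH)$ and all cheapest factorizations of $DH$ are stationary. Le and White (2016, Section 4.3) assume differentiable $L,f_c,f_r$. They prove that such a point is global if $R_k$ is convex and both factors have full rank. Their main sufficient condition for the property assumes $|L(Z_1)-L(Z_2)|\le C\|Z_1-Z_2\|_F^2$, which only constant losses satisfy. So the property has remained a hypothesis.

Once it is assumed, a short argument recovers their theorem under weaker conditions.

**Proposition 2.** *Let $L,f_c,f_r$ be finite and convex, with $f_c,f_r\ge0$, and let $R_k$ be convex. Let $(D,H)$ be stationary with $\sum_i\theta(u_i,v_i)=R_k(DH)$. If $\operatorname{rank}D=d$ and $\psi$ is differentiable, or if $\operatorname{rank}H=T$ and $\phi$ is differentiable, then $(D,H)$ is a global minimum.*

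*Proof.* Let $G$ be the multiplier and take $G'\in\partial R_k(DH)$. Then $(D,H)$ minimizes $\sum_i[\theta(u_i,v_i)-u_i^\top G'v_i]$, so each atom minimizes its own term. In the first case this gives $G'^\top u_i=\nabla\psi(v_i)=G^\top u_i$ for all $i$, so $G'=G$. The second case is symmetric. Thus $DH$ minimizes $L+R_k$. ∎

The same argument shows that, if $\phi$ or $\psi$ is differentiable, the induced regularization property forces all surpluses to be equal. To do without the property, we first need to understand convexity of $R_k$.

### 3.2 Result for the induced form

For $M$ of rank at most one, let $g(M)=\min\{\theta(u,v):uv^\top=M\}$. For $m>0$, define
$$\mathcal B_m=\{G:\ u^\top Gv\le\theta(u,v)+m\ \text{ for all }u,v\},\qquad \|Z\|_m=\max_{G\in\mathcal B_m}\langle G,Z\rangle .$$
The set $\mathcal B_m$ is compact, convex and symmetric. It has nonempty interior because $\theta$ grows at least quadratically. So $\|\cdot\|_m$ is a norm, and
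$$\|M\|_m\le g(M)+m,\qquad \|Z\|_m\le R_k(Z)+km.\tag{2}$$
By (2), $G\in\mathcal B_m$ if and only if $\langle G,M\rangle\le\|M\|_m$ for all rank-one $M$. Hence the unit ball of $\|\cdot\|_m$ is the convex hull of the rank-one matrices of norm one. We call $M$ *tight at level* $m$ if $\|M\|_m=g(M)+m$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *Let $u,v\neq0$, $\xi\in\partial\phi(u)$ and $\eta\in\partial\psi(v)$, with $\xi^\top u=\eta^\top v=c$. Then $m=c-\theta(u,v)$ is positive, $\xi\eta^\top/c\in\mathcal B_m$, and $\|uv^\top\|_m=c$. The matrix $uv^\top$ is tight at level $m$, and no other positive multiple of it is.*

**Lemma 4.** *Let $M$ have rank one.*

*(a) $M$ has exactly two cheapest factorizations $\pm(u,v)$. They, and $g$, depend continuously on $M$. The matrix $M$ is tight at some level.*

*(b) For each $m>0$ there is a unique $s_m(M)>0$ such that $s_m(M)M$ is tight at level $m$. The norm $\|M\|_m$ is attained by a rank-one element of $\mathcal B_m$. Both cheapest factors of $s_m(M)M$ tend to infinity with $m$.*

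*(c) The function $m\mapsto\|M\|_m$ is continuously differentiable, with derivative $1/s_m(M)$, and is $o(m)$ as $m\to\infty$.*

*(d) The matrices tight at level $m$ tend to zero uniformly as $m\to0$.*

In particular,
$$\|uv^\top\|_m=\min_{\lambda,\mu>0}\frac{\theta(\lambda u,\mu v)+m}{\lambda\mu}.\tag{3}$$

**Theorem 5 (Convex induced regularizers).** *The following are equivalent.*

*(a) $R_k$ is convex for some $k$.*

*(b) For every $m>0$ there are symmetric positive definite $A_m,B_m$ such that (3) equals $|A_mu|\,|B_mv|$. Equivalently, $\|Z\|_m=\|A_mZB_m\|_*$.*

*(c) $R_k$ is convex for every $k\ge n$.*

*In that case, $R_k(Z)=\sup_{m>0}\{\|A_mZB_m\|_*-km\}$ for all $k\ge n$.*

*Proof.* Clearly (c) implies (a).

**(a) implies (b).** Fix $m$. We first show that, for $Z\ne0$,
$$\|Z\|_m=\min_{s>0}\frac{R_k(sZ)+km}{s}.\tag{4}$$
Let $\tau$ be the infimum. By (2), $\tau\ge\|Z\|_m$. The affine function $sZ\mapsto s\tau-km$ lies below $R_k$ on the line $\mathbb RZ$. Since $R_k$ is finite and convex, this function extends to an affine minorant $\langle G,\cdot\rangle-km$ of $R_k$. Evaluating at $k\,uv^\top$ gives $G\in\mathcal B_m$, so $\tau=\langle G,Z\rangle\le\|Z\|_m$.

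The ratio in (4) is at least $km/s$, and at least $\|Z\|_{2m}-km/s$. Applying Lemma 4(c) to a rank-one decomposition attaining $\|Z\|_{2m}$ gives $\|Z\|_{2m}>\|Z\|_m$. So the infimum is attained.

Now let $d=T=2$. Suppose that the unit ball of $\|\cdot\|_m$ has a one-dimensional face $\mathcal E$ containing a nonsingular matrix. The determinant is quadratic, so $\mathcal E$ contains at most two singular matrices. For $Z\in\mathcal E$, take $s$ attaining (4) and a cheapest decomposition $sZ=\sum_{i=1}^kM_i$. Then
$$s=\sum_i\big(g(M_i)+m\big)\ge\sum_i\|M_i\|_m\ge s .$$
So every $M_i$ is tight. Since $\mathcal E$ is a face, every $M_i/\|M_i\|_m$ lies in $\mathcal E$. By Lemma 4(b), this leaves at most two possible values for $M_i$, and hence finitely many for $Z$. This is impossible, because $\mathcal E$ is a segment.

All faces of dimension at most one therefore consist of singular matrices. By Lemma 12 in Appendix B, $\|\cdot\|_m$ is a weighted trace norm.

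For general $d,T$, take linear surjections $P:\mathbb R^d\to\mathbb R^2$ and $Q:\mathbb R^T\to\mathbb R^2$. The functions $\min_{Pu=x}f_c(u)$ and $\min_{Qv=y}f_r(v)$ satisfy Assumption 1. Their induced regularizer is $W\mapsto\min\{R_k(Z):PZQ^\top=W\}$, which is convex. Their dual ball at level $m$ is $\{G:P^\top GQ\in\mathcal B_m\}$.

Let $N(\xi,\eta)$ be the dual norm of $\xi\eta^\top$. By the $2\times2$ case, $N$ is a product of two Euclidean norms on every product of two planes. For fixed nonzero $\xi_0,\eta_0$, it follows that
$$N(\xi,\eta)\,N(\xi_0,\eta_0)=N(\xi,\eta_0)\,N(\xi_0,\eta),$$
and that both norms on the right satisfy the parallelogram law. By the theorem of Jordan and von Neumann (1935), both are Euclidean. Thus $N(\xi,\eta)=|A_m^{-1}\xi|\,|B_m^{-1}\eta|$ for some positive definite $A_m,B_m$. Since $\|uv^\top\|_m$ is attained at a rank-one element of $\mathcal B_m$, it equals $|A_mu|\,|B_mv|$.

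**(b) implies (c) and the formula.** Normalize so that $|B_mv_0|=1$ for a fixed $v_0$. By Lemma 4(c) and polarization, $A_m$ and $B_m$ are continuously differentiable in $m$. For $w=(u,v)$, define
$$M(w)=uv^\top,\qquad Q_m(w)=\tfrac12\big(|A_mu|^2+|B_mv|^2\big),\qquad C_m(w)=\partial_mQ_m(w).$$
These maps are quadratic in $w$. Their sums over a list $(w_i)$ are therefore unchanged by *orthogonal mixing*, $w_i\mapsto\sum_jO_{ji}w_j$ with $O$ orthogonal.

Call $w$ *balanced* at level $m$ if $|A_mu|=|B_mv|$. For balanced $w\ne0$, the inequality $Q_{m'}(w)\ge\|M(w)\|_{m'}$ is an equality at $m'=m$. Comparing derivatives gives
$$C_m(w)=1/s_m(M(w))>0.\tag{5}$$
So $M(w)$ is tight at level $m$ exactly when $C_m(w)=1$, and then $g(M(w))=Q_m(w)-m$.

Let $Z\ne0$ and $k\ge n$. Given $m$, take a singular value decomposition $A_mZB_m=\sum_j\sigma_jx_jy_j^\top$. Put $w_j=\sqrt{\sigma_j}\,(A_m^{-1}x_j,B_m^{-1}y_j)$, and pad this list with zeros to length $k$. Every linear combination of the $w_j$ is balanced. Moreover,
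$$\sum_jx_j^\top A_{m'}ZB_{m'}y_j\le\|Z\|_{m'}\le\sum_jQ_{m'}(w_j),$$
with equality at $m'=m$. So $\|Z\|_m$ is differentiable in $m$, with derivative $\sum_jC_m(w_j)$.

By (5), this derivative is at least $\|Z\|_F$ divided by the largest Frobenius norm of a tight matrix. By Lemma 4(d), it exceeds $k$ for small $m$. Also $\|Z\|_m=o(m)$. Hence $\|Z\|_m-km$ has a maximizer $m>0$, and there $\sum_jC_m(w_j)=k$.

A symmetric $k\times k$ matrix of trace $k$ is orthogonally similar to one with unit diagonal (Horn, 1954). After orthogonal mixing we may therefore assume $C_m(w_j)=1$ for every $j$. Then
$$R_k(Z)\le\sum_j\big(Q_m(w_j)-m\big)=\|Z\|_m-km.$$
Together with (2), this proves the formula, which is trivial for $Z=0$. A supremum of convex functions is convex. ∎

### 3.3 Result for the factored form

We can now state the main result.

**Theorem 6 (Optimality without the induced regularization property).** *Let $R_k$ be convex. Let $(D,H)$ be stationary with multiplier $G$ and surpluses $m_i$, and put $m^*=\max_im_i$. Suppose that either*

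*(i) $D$ or $H$ has rank at least $n$, or*

*(ii) $L$ is differentiable and $(D,H)$ is a local minimum.*

*Then*
$$F(D,H)-F^*\le\sum_{i=1}^k(m^*-m_i).\tag{6}$$
*Under (ii), at most $n-1$ terms of this sum are nonzero, and*
$$F(D,H)-F^*\le\frac{n-1}{k}\,\big(L(0)-F^*\big).\tag{7}$$
*Conversely, every global minimum is stationary with a multiplier for which all surpluses are equal.*

*Proof.* Let $\sigma_1(m)\ge\dots\ge\sigma_n(m)$ be the singular values of $G_m=A_m^{-1}GB_m^{-1}$. Then $G\in\mathcal B_m$ if and only if $\sigma_1(m)\le1$.

**Step 1: atoms are singular pairs.** If $u_i=0$, then $0\in\partial\psi(v_i)$, so $v_i=0$. The converse also holds, and such an atom has $m_i=0$.

For a nonzero atom, apply Lemma 3 with $\xi=Gv_i$, $\eta=G^\top u_i$ and $c=u_i^\top Gv_i$. Then $m=m_i>0$, and the atom is a cheapest factorization of a matrix tight at level $m$. Moreover,
$$c^2=(\xi^\top u_i)(\eta^\top v_i)\le|A_m^{-1}\xi|\,|B_m^{-1}\eta|\cdot|A_mu_i|\,|B_mv_i|\le c\cdot c .$$
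Both Cauchy–Schwarz inequalities are therefore equalities. So $A_mu_i$ and $B_mv_i$, after normalization, form a singular pair of $G_m$ with singular value $1$.

**Step 2: counting singular values.** Let $m'>m$. By Lemma 4(c), $|A_mu||B_mv|<|A_{m'}u||B_{m'}v|$ for all nonzero $u,v$. Hence
$$q=\|A_mA_{m'}^{-1}\|_{\rm op}\|B_mB_{m'}^{-1}\|_{\rm op}<1,\qquad \sigma_j(m')\le q\,\sigma_j(m).$$
Each equation $\sigma_j(m)=1$ thus has at most one solution. If $e(m)$ is the multiplicity of $1$ as a singular value of $G_m$, then
$$\sum_{m:\ \sigma_1(m)>1}e(m)\le n-1.\tag{8}$$
Call a nonzero atom *low* if $\sigma_1(m_i)>1$. If a nonzero atom $i$ is not low, then $G\in\mathcal B_{m_i}$. This gives $m_i=m^*$ and
$$u^\top Gv\le\theta(u,v)+m^*\quad\text{for all }u,v.\tag{9}$$
Inequality (9) implies (6). Indeed, with $Z=DH$, every $(D',H')$ satisfies
$$F(D',H')\ge L(Z)+\langle G,Z\rangle+\sum_i\big[\theta(u_i',v_i')-u_i'^\top Gv_i'\big]\ge F(D,H)+\sum_im_i-km^*.$$
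By Step 1 and (8), the vectors $u_i$ of the low atoms span at most $n-1$ dimensions, and so do the $v_i$. Under (i), some nonzero atom is therefore not low, and (6) follows.

**Step 3: a local minimum has at most $n-1$ low atoms.** Assume (ii). If some atom is zero, replace it by $(tu,tv)$ with $0<t<1$. This changes $F$ by at most $t^2(\theta(u,v)-u^\top Gv)+o(t^2)$. So $u^\top Gv\le\theta(u,v)$ for all $u,v$. Then all surpluses vanish, (9) holds, and the point is global. Assume from now on that no atom is zero.

Fix $m$ with $\sigma_1(m)>1$. Rescale each atom of surplus $m$ to a balanced vector $w_i$ with $M(w_i)=u_iv_i^\top$. By (5), $C_m(w_i)=1$. By Step 1, these vectors lie in
$$\mathcal S=\{(A_m^{-1}x,B_m^{-1}y):\ G_my=x,\ G_m^\top x=y\},$$
which has dimension $e(m)$. On $\mathcal S$ we have $\langle G,M(w)\rangle=Q_m(w)$. By (8), it suffices to show that the $w_i$ are linearly independent.

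Suppose not. Let $I$ be a minimal dependent set, with $\sum_Ia_iw_i=0$ and $\sum_Ia_i^2=1$. Let $(x,y)$ be a top unit singular pair of $G_m$, and put $z=(A_m^{-1}x,B_m^{-1}y)$. Singular vectors for different singular values are orthogonal, so every vector in $\mathcal S+\mathbb Rz$ is balanced. By (5), $C_m$ is positive definite on this space. Put
$$w_i(t)=\lambda_t\,(w_i+ta_iz)\quad(i\in I),\qquad \lambda_t^{-2}=1+t^2C_m(z)/|I| .$$
For any quadratic map $\Phi$, the cross terms cancel and
$$\sum_I\Phi(w_i(t))=\lambda_t^2\Big(\sum_I\Phi(w_i)+t^2\Phi(z)\Big).\tag{10}$$
Let $\Gamma_t$ be the Gram matrix of the $w_i(t)$ with respect to $C_m$. Its trace is $|I|$, and $\Gamma_0$ has unit diagonal.

The graph of nonzero entries of $\Gamma_0$ is connected. Otherwise the dependence would split into two orthogonal parts, each equal to zero, contradicting minimality. The differential of $O\mapsto\operatorname{diag}(O^\top\Gamma_0O)$ at the identity sends $e_ie_j^\top-e_je_i^\top$ to $2(\Gamma_0)_{ij}(e_j-e_i)$. By connectedness, it maps onto the vectors with zero sum. The implicit function theorem gives orthogonal matrices $O_t=\mathrm{Id}+O(t)$ such that $O_t^\top\Gamma_tO_t$ has unit diagonal.

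Mix the $w_i(t)$ by $O_t$. The resulting rank-one matrices are tight at level $m$. Replace the atoms in $I$ by cheapest factorizations of these matrices. By Lemma 4(a), they can be chosen to converge to the original atoms as $t\to0$.

By (10), the product $DH$ changes by $O(t^2)$. Also by (10), applied to $\Phi=Q_m-\langle G,M(\cdot)\rangle$, the sum $\sum_i[\theta(u_i,v_i)-u_i^\top Gv_i]$ changes by $\lambda_t^2t^2(1-\sigma_1(m))$. Since $G=-\nabla L(Z)$, the objective changes by
$$-(\sigma_1(m)-1)\,t^2+o(t^2).$$
This contradicts local minimality.

**Step 4: the bound (7).** At least $k-n+1\ge1$ atoms are not low, and each has surplus $m^*$. So (9) and (6) hold, and the gap $\delta=F(D,H)-F^*$ is at most $(n-1)m^*$. Convexity of $L$ gives
$$L(0)\ge L(Z)+\langle G,Z\rangle=F(D,H)+\sum_im_i .$$
Therefore
$$L(0)-F^*\ge\delta+(k-n+1)m^*\ge\delta+\frac{k-n+1}{n-1}\,\delta=\frac{k}{n-1}\,\delta .$$

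**Step 5: the converse.** At a global minimum, $Z$ minimizes the convex function $L+R_k$, and $(D,H)$ is a cheapest factorization of $Z$. Choose $G\in\partial R_k(Z)$ with $-G\in\partial L(Z)$. As in Proposition 2, every atom minimizes $\theta(u,v)-u^\top Gv$. So $G$ is a multiplier and the surpluses are equal. ∎

Under Assumption 1, the theorem of Le and White is the special case of (i) in which both factors have full rank and the induced regularization property makes the right side of (6) vanish. The weaker rank condition matters. Steps 1 and 2 show that both factors have rank at most $n$ at every stationary point. In the overcomplete regime $d<k\le T$, the factor $H$ therefore never has full rank.

Strictness cannot be omitted. Take $f_c=|\cdot|$, $f_r=\|\cdot\|_1$ and $d=T=k=2$, so that $R_2(Z)=2\sum_t|Z_{:t}|$ is convex. The atoms $v_{1,2}=(1,\pm1)$, $u_i=\sqrt2\,v_i$ are stationary for $L(Z)=\frac12\|Z-4\sqrt2\,\mathrm{Id}\|_F^2$. They have full rank and zero surpluses, but cost $16$, whereas $R_2(DH)=8\sqrt2$.

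The constant in (7) is optimal, even for smooth objectives and full-rank factors. The proof is in Appendix C.

**Proposition 7 (Sharpness).** *Let $d,T\ge2$, $k\ge n$ and $0<c<(n-1)/k$. There are smooth $L,\phi,\psi$ satisfying Assumption 1, with $R_k$ convex, and a local minimum with $\operatorname{rank}D=\operatorname{rank}H=n$ such that $F(D,H)-F^*>c\,(L(0)-F^*)$.*

Taking $d=T=k$ shows that a full-rank local minimum need not have the induced regularization property.

## 4. Avoiding saddlepoints

Gradient methods typically avoid stationary points whose Hessian has a negative eigenvalue (Lee et al., 2016). The guarantee above covers all the other stationary points.

**Corollary 8.** *If $L,\phi,\psi$ are twice continuously differentiable, condition (ii) of Theorem 6 may be replaced by positive semidefiniteness of the Hessian of $F$.*

*Proof.* For nonzero $u,v$, the function $\tau\mapsto\theta(e^\tau u,e^{-\tau}v)$ has positive second derivative. So the cheapest rescaling of $(u,v)$ is locally Lipschitz. Both perturbations in Step 3 then move the point by $O(t)$. A decrease of order $t^2$ is incompatible with a zero gradient and a positive semidefinite Hessian. ∎

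For some regularizers, local optimality forces equal surpluses, and the gap vanishes.

**Corollary 9.** *Let $k\ge n$, let $L,\phi,\psi$ be differentiable, and let $A,B,B'$ be invertible. Suppose that either*

1. *$f_c(u)=a(|Au|)$ and $f_r(v)=b(|Bv|)$, or*
2. *$f_c(u)=|Au|$ and $f_r^2(v)=|Bv|^2+b(|B'v|)^2$, where $b$ is convex, strict, zero at $0$ and positive elsewhere.*

*Then $R_k$ is convex and every local minimum is global. Under the smoothness assumption of Corollary 8, so is every stationary point with positive semidefinite Hessian.*

*Proof.* In case 1, (3) is a multiple of $|Au||Bv|$. In case 2, it has the form $2|Au|(|Bv|^2+\kappa_m|B'v|^2)^{1/2}$ with $\kappa_m>0$. So $R_k$ is convex by Theorem 5. By Step 3 we may assume that no atom is zero.

In case 1, $g(uv^\top)=\gamma(|Au||Bv|)$ for an increasing function $\gamma$. It is strictly convex, because Lemma 4(a,b) gives a supporting line at each point that touches only there. Rescale the atoms so that $|Au_i|=|Bv_i|$, and put $p=\frac12(|Au|^2+|Bv|^2)$. In case 2, put $p=|B'v|^2$ and $\gamma(p)=b(\sqrt p)^2$. This $\gamma$ is strictly convex by inequality (11) in Appendix A.

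Mix atoms $i$ and $j$ by a rotation of angle $\vartheta$. In case 1, pass afterwards to cheapest factorizations. The product is unchanged. The cost is at most a constant plus $\gamma(p_i)+\gamma(p_j)$, with equality at $\vartheta=0$. Here $p_i+p_j$ is constant and $p_i-p_j$ is a sinusoid in $2\vartheta$. If $p_i\ne p_j$, one direction of rotation reduces $|p_i-p_j|$, and hence the cost, by at least a constant times $\vartheta^2$. So all $p_i$ are equal.

The surplus of a stationary atom is $\frac12(\nabla\phi(u)^\top u+\nabla\psi(v)^\top v)-\theta(u,v)$. In case 2 this is $p\gamma'(p)-\gamma(p)$. In case 1 it depends only on $|Au|$ and $|Bv|$, which $p$ determines by Lemma 4(a). The surpluses are therefore equal, and (6) applies. ∎

## 5. Alternating minimization for smoothed sparse regularizers

Convexity of $R_k$ is necessary for alternating minimization to succeed for all losses.

**Proposition 10.** *Suppose that $k\ge n$ and $R_k$ is not convex. Then, for some smooth strongly convex loss, $F$ has a non-global local minimum with the induced regularization property and $\operatorname{rank}(DH)=n$. From a nonempty open set of initializations, no method that updates one factor at a time without increasing $F$ ever goes below the value of this local minimum.*

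*Proof.* The convex envelope of $R_k$ is continuous and $R_k$ is lower semicontinuous. So the set $U$ of rank-$n$ matrices at which they differ is open and nonempty. Take $Z_1\in U$. For large $\Lambda$, a global minimizer $Z_0$ of $R_k+\Lambda\|\cdot-Z_1\|_F^2$ lies in $U$. With $G=2\Lambda(Z_1-Z_0)$,
$$R_k(Z)\ge R_k(Z_0)+\langle G,Z-Z_0\rangle-\Lambda\|Z-Z_0\|_F^2\quad\text{for all }Z.$$
Since $Z_0\in U$, some $Z_2$ satisfies $R_k(Z_2)<R_k(Z_0)+\langle G,Z_2-Z_0\rangle$. Put
$$L(Z)=-\langle G,Z\rangle+\alpha\|Z-Z_0\|_F^2+\alpha\sqrt{\delta^2+\|Z-Z_0\|_F^2}.$$
For small $\alpha>0$, the function $L+R_k$ is smaller at $Z_2$ than at $Z_0$, whatever $\delta$ is. For $0<\delta<\alpha/(2\Lambda)$, it has a strict local minimum at $Z_0$, with value $F_0$ say. Every cheapest factorization of $Z_0$ is then a non-global local minimum of $F$. This proves the first claim.

Choose a ball about $Z_0$ such that $L+R_k\ge F_0$ on the ball and $L+R_k\ge F_0+\beta$ on its boundary, with $\beta>0$. Start with $DH$ in the interior of the ball and $F<F_0+\beta$. By convexity in each factor, $F<F_0+\beta$ along the whole segment of each update. So the product never crosses the boundary. ∎

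**Corollary 11.** *Suppose that $\rho(v)=\lim_{\mu\to\infty}f_r(\mu v)/\mu$ is a finite norm that does not come from an inner product. Then $R_k$ is not convex for any $k$, and Proposition 10 applies for every $k\ge n$. This includes (1), for all $\nu<1$, $\epsilon>0$ and every admissible $f_c$.*

*Proof.* Suppose that some $R_k$ is convex. Fix $u\neq0$ and vectors with $\rho(v')<\rho(v)$. By Lemma 4(b), the optimal $\mu$ in (3) for $uv^\top$ tends to infinity with $m$. So $f_r(\mu v')\le f_r(\mu v)$ for large $m$, and (3) gives $|B_mv'|\le|B_mv|$. By homogeneity, $|B_mv'|/|B_mv|\to\rho(v')/\rho(v)$ for all nonzero $v,v'$. Hence $\rho$ satisfies the parallelogram law, a contradiction. For (1), $\rho(v)^2=\nu|v|^2+(1-\nu)\|v\|_1^2$. ∎

The convexity hypothesis in the elastic-net corollary of Le and White is thus never satisfied for $\nu<1$. For a suitable loss, a Gaussian initialization fails with positive probability, which disproves their conjecture for these models.

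## 6. Related work

The theory for norms and gauges was developed by Bach et al. (2008), Bach (2013) and Haeffele and Vidal (2015, 2020). It relies on $\theta$ being positively homogeneous of degree two, and then $dT$ atoms always suffice for convexity. Theorem 5 shows that this fails for strict regularizers, for which adding atoms beyond $n$ never makes $R_k$ convex. For Frobenius regularizers, sharp landscape results at small $k$ were obtained by Ouyang et al. (2025) and McRae and Zhang (2026), under conditioning assumptions on the loss.

The closest work without degree-two homogeneity concerns dropout, whose regularizer is $\sum_i|u_i|^2|v_i|^2$. Cavazza et al. (2018), Mianjy et al. (2018) and Mianjy and Arora (2019) relate it to the squared trace norm. Mianjy et al. (2018) show that its global minima have atoms of equal size. They also exclude spurious local minima for tied weights, squared loss and a small dropout rate. We borrow their equalization by rotations in the second half of Theorem 5 and in Corollary 9. The connectedness argument in Step 3 comes from the study of equal-norm frames (Dykema and Strawn, 2006). Perturbing along a dependence among atoms is standard in low-rank factorization (Burer and Monteiro, 2005).

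The form of (7) recalls Shapley–Folkman estimates (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Those bound the gap between a global minimum and a convex relaxation. Their count of exceptional terms is governed by the number of coupling constraints, here $dT$. Theorem 6 concerns every local minimum, and its count is $\min(d,T)-1$.

## 7. Conclusion and Discussion

For strict regularizers, we determined when the induced regularizer is convex and what its convexity implies for the factored objective. The induced regularization property can be replaced by equality of the surpluses. Without either condition, every local minimum is within the sharp fraction $(n-1)/k$ of optimal.

The results have three limitations. Theorem 5 shows that convexity of $R_k$ is restrictive, so guarantees for smoothed sparse coding must use properties of the loss or the data. The losses in Propositions 7 and 10 are constructed for the purpose, and least squares may allow better bounds. Finally, (7) requires a differentiable loss, whereas (6) under condition (i) does not.

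## Appendix A. Properties of the cost of one atom

**Proof of Lemma 3.** Write $\xi=2f_c(u)\zeta$ with $\zeta\in\partial f_c(u)$. Put $\kappa=\zeta^\top u/f_c(u)$, so that $c=2\kappa\phi(u)$. The subgradient inequality at $u/2$ gives $\kappa\ge1$, with $\kappa>1$ if $f_c$ is strict. The same holds for $f_r$. So $m=(c/2-\phi(u))+(c/2-\psi(v))>0$.

For any $u'$, put $x=|\xi^\top u'|/c$. Evenness and the subgradient inequality give $f_c(u')\ge f_c(u)\,(1+\kappa(x-1))_+$. Moreover,
$$(1+\kappa(x-1))_+^2\ge1+\kappa(x^2-1).$$
Indeed, if the bracket is nonnegative, the difference is $\kappa(\kappa-1)(x-1)^2$. Otherwise $x<1$ and the right side is negative. Therefore
$$\phi(u')\ge\phi(u)+\tfrac c2(x^2-1),\tag{11}$$
and the inequality is strict if $f_c$ is strict and $x\ne1$. Adding the analogue for $\psi$, with $y=|\eta^\top v'|/c$, gives
$$\theta(u',v')+m\ge\tfrac c2(x^2+y^2)\ge cxy .$$
Equality throughout forces $x=y=1$. Thus $\xi\eta^\top/c\in\mathcal B_m$, and
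$$c\le\|uv^\top\|_m\le g(uv^\top)+m\le\theta(u,v)+m=c.$$
Taking $(u',v')=(\lambda u,\mu v)$ in the equality case proves uniqueness. ∎

**Proof of Lemma 4.** Write $M=uv^\top$.

(a) The function $\tau\mapsto\theta(e^\tau u,e^{-\tau}v)$ is strictly convex and coercive, which gives uniqueness up to sign. Its optimality condition is the hypothesis of Lemma 3, so $M$ is tight at some level. If rank-one matrices $M_j$ converge to $M$, they have factorizations converging to a cheapest one of $M$. Hence $\limsup g(M_j)\le g(M)$. The cheapest factorizations of $M_j$ are then bounded, and all their limit points are cheapest factorizations of $M$.

(b) By symmetry, assume that $f_r$ is strict. For $c>0$, let $\lambda(c)$ minimize $\phi(\lambda u)-c\log\lambda$, and let $\mu(c)$ minimize $\psi(\mu v)-c\log\mu$. These minimizers are unique and continuous in $c$. The pair $(\lambda u,\mu v)$ satisfies the hypothesis of Lemma 3 with this $c$. Subgradients are locally bounded, so $\lambda,\mu\to\infty$ as $c\to\infty$.

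The level $m(c)=c-\theta(\lambda u,\mu v)$ is continuous and lies in $(0,c)$. Put $b(\mu)=f_r(\mu v)$, so that $c=2b(\mu)\mu z$ for some $z\in\partial b(\mu)$. For $\mu>1$,
$$\mu z-b(\mu)\ge z-b(1)\ge b'_+(1)-b(1)>0 .$$
Hence $m(c)\ge c/2-b(\mu)^2=b(\mu)(\mu z-b(\mu))\to\infty$. So $m(c)$ takes every positive value, and Lemma 3 gives the first two claims. The third follows from $c>m$.

(c) By (2), $\|M\|_{m'}\le\|M\|_m+(m'-m)/s_m(M)$ for all $m'>0$. So $\|M\|_m$ is concave in $m$ with supergradient $1/s_m(M)$, and $s_m(M)$ is monotone. Its one-sided limits at $m$ give tight matrices, so they equal $s_m(M)$ by uniqueness. This proves continuous differentiability. The bound $\|M\|_m\le(g(sM)+m)/s$, valid for every $s>0$, gives $\|M\|_m=o(m)$.

(d) Assumption 1 gives $g(tN)<tg(N)$ for rank-one $N$ and $0<t<1$. Fix $\delta>0$. Suppose that $sN$ is tight at level $m$, with $\|N\|_F=\delta$ and $s\ge1$. Then
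$$g(N)\le g(sN)/s\le\|N\|_m\le2g(N/2)+2m .$$
But $g(N)-2g(N/2)$ has a positive minimum over the compact set of rank-one $N$ with $\|N\|_F=\delta$. So $m$ is bounded away from zero. ∎

## Appendix B. A characterization of the trace norm

The last step below is modeled on the classification of Dupin cyclides by two mutually tangent families of spheres (see Cecil, 2008).

**Lemma 12.** *Let $\|\cdot\|$ be a norm on $\mathbb R^{2\times2}$ with unit ball $\mathcal K$. Suppose that every face of $\mathcal K$ of dimension at most one consists of singular matrices. Then $\|Z\|=\|AZB\|_*$ for some invertible $A,B$.*

*Proof.* We use coordinate changes $Z\mapsto PZQ^\top$ and the corresponding dual changes on functionals. The determinant is a quadratic form of signature $(2,2)$, and of signature $(1,2)$ on traceless matrices. Let $J$ be rotation by $\pi/2$. Every traceless matrix of determinant $1$ is similar to $J$. With respect to the determinant, the orthogonal complement of $\operatorname{span}(\mathrm{Id},J)$ is the plane of symmetric traceless matrices.

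For invertible $P,Q$, call $E(P,Q)=\{Pww^\top Q^\top:|w|=1\}$ an *ellipse*, and give it the sign of $\det(PQ)$. Let $V_\pm$ be the set of $G$ of dual norm one such that $\langle G,\cdot\rangle=1$ on some ellipse of sign $\pm$ contained in $\mathcal K$. Both sets are symmetric about the origin.

**Step 1: $\|Z\|=\sup_{G\in V_\pm}\langle G,Z\rangle$ whenever $\pm\det Z\ge0$.** By continuity and scaling, assume $\pm\det Z>0$ and $\|Z\|=1$. Let $G$ have dual norm one and $\langle G,Z\rangle=1$. Let $Z'$ maximize $\pm\det$ on the face exposed by $G$. Let $\mathcal F$ be the face that contains $Z'$ in its relative interior. By hypothesis, $\dim\mathcal F\ge2$.

Write the points of $\mathcal F$ as $Z'(\mathrm{Id}+Y)$. Their determinants are $\det Z'\,(1+\operatorname{tr}Y+\det Y)$. Maximality forces $\operatorname{tr}Y=0$ and $\det Y\le0$ on the span of these $Y$. So this span is a plane.

The relative boundary of $\mathcal F$ is then a union of faces of dimension at most one, so $\det Y=-1$ on it. Hence the plane is negative definite, and the boundary is exactly its curve $\det Y=-1$. Conjugating the normal of the plane to $J$ turns the plane into the symmetric traceless matrices, and the matrices $\mathrm{Id}+Y$ on this curve into $2ww^\top$. So the boundary is an ellipse with the sign of $\det Z'$, and $G\in V_\pm$.

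**Step 2: $\det(G_+-G_-)=0$ for all $G_\pm\in V_\pm$.** Choose coordinates in which the two ellipses are $E(\mathrm{Id},\mathrm{Id})$ and $E(P,Q)$, with $\det(PQ)<0$. Then $P^{-1}Q$ has a positive eigenvalue, with unit eigenvector $w$. The point $Pww^\top Q^\top$ is a positive multiple of a point of the first ellipse. Both have norm one, so they coincide.

After orthogonal changes, this common point is $e_1e_1^\top$ and $w=e_1$. Then $P$ and $Q$ are upper triangular. The tangents of the two ellipses at the common point have zero $(2,2)$ entry. Their off-diagonal entries are $(1,1)$ and $(P_{11}Q_{22},P_{22}Q_{11})$, and the latter pair has negative product. So the point and the two tangents span all matrices with zero $(2,2)$ entry.

Both $G_+$ and $G_-$ attain their maximum over $\mathcal K$ at the common point. Each therefore equals $1$ there and vanishes on both tangents. Thus $G_+-G_-$ is a multiple of $e_2e_2^\top$.

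**Step 3: conclusion.** Apply Step 2 to $G_+$ and $\pm G_-$. This gives $\langle G_+,\operatorname{cof}G_-\rangle=0$, where $\operatorname{cof}$ is the cofactor matrix. So the spans $W_\pm$ of $V_\pm$ are orthogonal with respect to the determinant.

By Step 1, the determinant is negative definite on the annihilator of $W_+$. Hence $\dim W_+\ge2$. This annihilator contains $\operatorname{cof}W_-$, so $W_-$ is negative definite. Symmetrically, $\dim W_-\ge2$ and $W_+$ is positive definite. Both are therefore planes.

Multiply by the inverse of an element of $W_+$ and conjugate. We may then assume that $W_+=\operatorname{span}(\mathrm{Id},J)$ and that $W_-$ consists of the symmetric traceless matrices.

Let $u,v$ be unit vectors at angles $\alpha,\beta$. By Step 1 for $V_+$, the norm $\|uv^\top\|$ depends only on $\alpha-\beta$. By Step 1 for $V_-$, it depends only on $\alpha+\beta$. So it is constant. All extreme points of $\mathcal K$ have rank one, so $\|\cdot\|$ is a multiple of the trace norm in these coordinates. ∎

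## Appendix C. Proof of Proposition 7

By transposition, assume $T=n\le d$. Take $\phi(u)=|u|^2$.

**The regularizer.** Let $\chi(x)=x^2+\varsigma(x)$, where $\varsigma$ is the convolution of $(x-1)_+/4$ with a smooth even probability density supported in $[-\frac12,\frac12]$. The value $\chi'(1)=17/8$ and the restriction of $\chi$ to $[\frac32,\infty)$ do not depend on the density. The number $\kappa=\chi''(1)/4$ can be made arbitrarily large.

Fix $x_*\ge3$ and a smooth $\omega$ supported in $[x_*-1,x_*+1]$, with $\omega(x_*)=1$ and $\omega'(x_*)=0$. Let $S=e_1e_2^\top+e_2e_1^\top$. For $\Lambda,\varepsilon>0$, define
$$K_x=(\Lambda+\chi'(x))\,\mathrm{Id}+\varepsilon\omega(x)S,\qquad m(x)=x\chi'(x)-\chi(x),\qquad \psi(v)=\max_{x\ge0}\{v^\top K_xv-m(x)\}.$$
For $v=te$ with $|e|=1$, the derivative in $x$ of the expression in braces is
$$\chi''(x)\big[t^2\big(1+\tfrac\varepsilon2\omega'(x)\,e^\top Se\big)-x\big],$$
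because $\chi''=2$ on the support of $\omega$. For small $\varepsilon$, the map $x\mapsto x/(1+\frac\varepsilon2\omega'(x)e^\top Se)$ is an increasing diffeomorphism of $[0,\infty)$. The unique maximizer is the preimage of $t^2$. So $\psi$ is smooth, and on each ray every $x$ occurs as the maximizer.

The function $\psi_0=\psi-\Lambda|\cdot|^2$ equals $\chi(|v|^2)$ outside the shell $\big||v|^2-x_*\big|\le1$. On the shell, it converges to $\chi(|v|^2)$ in $C^2$ as $\varepsilon\to0$. The second derivative of $t\mapsto\sqrt{\chi(t^2)}$ has the sign of $\chi\chi'+2x\chi\chi''-x\chi'^2$ at $x=t^2$. This is at least $x^3/4$, because $\chi\ge x^2$, $\chi''\ge2$ and $2x\le\chi'\le5x/2$. Hence $\sqrt{\chi(|v|^2)}$ has positive definite Hessian, and so does $\sqrt{\psi_0}$ for small $\varepsilon$.

Fix such an $\varepsilon<1$, independently of $\Lambda$ and $\kappa$. Then $f_r=\sqrt\psi$ is convex and strict, being the Euclidean norm of $(\sqrt\Lambda|v|,\sqrt{\psi_0})$. The function $m(x)$ is a bijection of $(0,\infty)$, and (3) gives
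$$\|uv^\top\|_{m(x)}=2|u|\min_{\mu>0}\sqrt{(\psi(\mu v)+m(x))/\mu^2}=2|u|\sqrt{v^\top K_xv}.$$
So $R_k$ is convex, by Theorem 5.

**The point and the loss.** Put
$$h=\sqrt{x_*}\,e_1,\qquad \Delta=K_{x_*}-K_1\succ0,\qquad p=\frac{\Delta h}{\sqrt{h^\top\Delta h}},\qquad N=\Delta-pp^\top .$$
Then $N\succeq0$, with kernel $\mathbb Rh$. Also $p^\top h>0$, and $p$ is not parallel to $h$. So we can choose an orthonormal basis $\bar v_1,\dots,\bar v_{n-1}$ of $p^\perp$ with every $\bar v_i^\top h\ne0$. Put $\bar v_n=\dots=\bar v_k=h$. None of these objects depends on $\Lambda$ or $\kappa$.

Let $K=K_1+pp^\top$ and choose $W\in\mathbb R^{d\times n}$ with $W^\top W=K$. Put $\bar D=W\bar H^\top$ and $\bar Z=\bar D\bar H$. Both factors have rank $n$. For $\alpha>0$, define
$$L(Z)=-2\langle W,Z\rangle+\ell(Z-\bar Z),\qquad \ell(X)=\alpha\Big(\sqrt{\alpha^2/16+\|X\|_F^2}-\alpha/4\Big).$$
Then $0\le\ell(X)\le\alpha\|X\|_F$, and $\ell(X)\ge\|X\|_F^2$ near zero. Completing the square gives
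$$F(D,H)=\ell(DH-\bar Z)+\|D-WH^\top\|_F^2+\sum_i\big[\psi(v_i)-v_i^\top Kv_i\big].$$
We have two lower bounds:
$$\psi(v)-v^\top Kv\ge v^\top Nv-m(x_*)\quad\text{for all }v,\tag{12}$$
$$\psi(v)-v^\top Kv\ge\kappa(|v|^2-1)^2-(p^\top v)^2-m(1)\quad\text{for }|v|\text{ near }1.\tag{13}$$
The first is an equality at $h$, and the second at $\bar v_1,\dots,\bar v_{n-1}$.

**Local minimality.** Let $(D,H)$ be near $(\bar D,\bar H)$. Put
$$E=H^\top H-\bar H^\top\bar H,\qquad a=\sum_{i\ge n}v_i^\top Nv_i,\qquad b=\sum_{i<n}(|v_i|^2-1)^2 .$$
We have $WE=(DH-\bar Z)-(D-WH^\top)H$ and $K\succeq\Lambda\,\mathrm{Id}$. Together with (12) and (13), this gives
$$F(D,H)-F(\bar D,\bar H)\ge\frac{\Lambda\|E\|_F^2}{1+\|H\|_{\rm op}^2}+a+\kappa b-\sum_{i<n}(p^\top v_i)^2.\tag{14}$$

Write $v_i=y_i+\beta_ih$ with $y_i\in p^\perp$. Then $\sum_{i\ge n}|y_i|^2=O(a)$. Apply the projection onto $p^\perp$ along $h$ to both sides of $E$. This shows that $\sum_{i<n}y_iy_i^\top$ is within $O(\|E\|_F+a)$ of the identity on $p^\perp$. These $n-1$ vectors form a square matrix on $p^\perp$, so their Gram matrix is equally close to the identity. Hence $|y_i|^2=1+O(\|E\|_F+a)$ for $i<n$.

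Next, $|v_i|^2-|y_i|^2=\beta_i(2y_i^\top h+\beta_i|h|^2)$. For $i<n$, the bracket is close to $2\bar v_i^\top h\ne0$. Since $p^\top v_i=\beta_i\,p^\top h$, we obtain
$$\sum_{i<n}(p^\top v_i)^2\le C\big(\|E\|_F^2+a^2+b\big),$$
with $C$ independent of $\Lambda$, $\kappa$ and $\alpha$. Choose $\kappa\ge C$ and $\Lambda\ge C(2+\|\bar H\|_{\rm op}^2)$. Near $\bar H$ we have $Ca^2\le a$, so the right side of (14) is nonnegative. Thus $(\bar D,\bar H)$ is a local minimum for every $\alpha>0$.

**The gap.** We have $F(\bar D,\bar H)=-(n-1)m(1)-(k-n+1)m(x_*)$. By (12), $F^*\ge-k\,m(x_*)$. Using $k$ copies of the atom $(Wh,h)$ gives $F^*\le-k\,m(x_*)+O(\alpha)$. Also $L(0)=O(\alpha)$. Hence, as $\alpha\to0$,
$$\frac{F(\bar D,\bar H)-F^*}{L(0)-F^*}\longrightarrow\frac{n-1}{k}\Big(1-\frac{m(1)}{m(x_*)}\Big).$$
Finally, $m(1)\le9/8$ and $m(x_*)=x_*^2+1/4$. So the limit exceeds $c$ if $x_*$ was chosen large enough. ∎
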